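\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\renewcommand{\div}{\operatorname{div}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\td}{{\mathbb{T}^d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\VMO}{\mathrm{VMO}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On a Mean Field Optimal Control Problem with Interaction Potentials of Bounded Mean Oscillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Hamilton-Jacobi/Fokker-Planck system that arises in the optimal control of an aggregation-diffusion equation on the torus $\td$. Carrillo, Pimentel and Voskanyan solved it for interaction potentials of class $\Cc^{1,1}$. We show that no derivative of the potential is needed. Assume that the coupling is bounded, Lipschitz in space and continuous in the density, that the terminal cost is Lipschitz, and that the initial density has finite entropy. Then a solution, classical for $0<t<T$, exists for every potential of vanishing mean oscillation, in every dimension and for every horizon $T$. This includes all continuous potentials. The statement is false for general potentials of bounded mean oscillation, and we locate the threshold for the potential $\chi\log|x|$. When the coupling derives from a cost functional and $\chi<2d$, the optimality system has a classical solution that provides an optimal control. When $\chi>2d$, it may have no classical solution.
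\end{abstract}

\section{Introduction}

Aggregation-diffusion equations describe large populations of noisy agents that attract or repel each other through a potential $W$. A planner who acts on the agents with a velocity field $F$ produces a density $\rho$ governed by
\begin{equation}\label{eq:state}
\rho_t=\div\big((\nabla W\star\rho)\rho+F\rho\big)+\Delta\rho\quad\text{in }\td\times(0,T),\qquad \rho(\cdot,0)=\rho_0 .
\end{equation}
The mean field optimal control problem of \cite{ACFK,CPV} consists in minimizing
\begin{equation}\label{eq:cost}
\mathcal J(\rho,F)=\int_0^T\Big(\int_\td\frac{|F|^2}{2}\rho\,dx+\mathcal U(\rho(t))\Big)dt+\int_\td\phi_T\,\rho(T)\,dx .
\end{equation}

The potentials used in applications are seldom smooth at the origin. Standard examples are the Morse, power-law and logarithmic potentials
\[
-C_Ae^{-|x|/l_A}+C_Re^{-|x|/l_R},\qquad \frac{|x|^a}{a}-\frac{|x|^b}{b},\qquad \chi\log|x| .
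\]
In the plane, the last one gives the Keller-Segel model if $\chi>0$ and Coulomb repulsion if $\chi<0$.

Our subject is the system
\begin{equation}\label{eq:main}
\begin{cases}
-\phi_t+\dfrac{|\nabla\phi|^2}{2}+(\nabla W\star\rho)\cdot\nabla\phi+\sigma\,\nabla W\star(\rho\nabla\phi)-U(x,\rho)=\Delta\phi,\\[2mm]
\rho_t=\div\big((\nabla W\star\rho)\rho+\rho\nabla\phi\big)+\Delta\rho,\\[1mm]
\phi(\cdot,T)=\phi_T,\qquad\rho(\cdot,0)=\rho_0,
\end{cases}
\end{equation}
in $\td\times(0,T)$, where $\sigma\in\{1,-1\}$. Carrillo, Pimentel and Voskanyan \cite{CPV} consider $\sigma=1$. They prove that a solution exists when $W\in W^{2,\infty}(\td)$, $\rho_0\in L^2(\td)$, and $U$ and $\phi_T$ are bounded in $\Cc^2$, with $U$ Lipschitz in the density. This admits power laws with $a,b\ge2$, but excludes generic Morse potentials and the logarithm. If $W$ is even and $U$ is the derivative of $\mathcal U$, the first variation of \eqref{eq:cost} leads to $F=\nabla\phi$ and $\sigma=-1$, as we check in Section~\ref{sec:reg}. For this reason we keep both signs.

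\begin{remark}
We write $\td=\Rr^d/\mathbb Z^d$, and $|x|$ is the distance from $x\in\td$ to the origin. For $W\in L^1(\td)$ the nonlocal terms are understood as
\[
\nabla W\star\rho=W\star\nabla\rho,\qquad \nabla W\star(\rho\nabla\phi)=W\star\div(\rho\nabla\phi).
\]
We denote by $\|W\|_*$ the BMO seminorm of the periodic extension of $W$, and set
\[
\kappa(W)=\inf\big\{\|W-Z\|_*:\ Z\in\Cc^\infty(\td)\big\}.
\]
The space $\VMO(\td)=\{\kappa=0\}$ contains $\Cc(\td)$ and $W^{1,d}(\td)$. A \emph{density} is a function $m\ge0$ with $\int m=1$. Its entropy is $S(m)=\int m\log m\ge0$.
\end{remark}

We say that $U$ \emph{derives from} $\mathcal U$ if, for all densities $m_0,m_1\in L^2(\td)$,
\[
\mathcal U(m_1)-\mathcal U(m_0)=\int_0^1\!\!\int_\td U\big(x,(1-s)m_0+sm_1\big)(m_1-m_0)\,dx\,ds .
\]
If $U$ is bounded, $\mathcal U$ is then Lipschitz for the $L^1$ norm and extends to all densities. Classical solutions of \eqref{eq:main} and admissible pairs for \eqref{eq:cost} are defined in Section~\ref{sec:setup}. We can now state the main theorem.

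\begin{theorem}[Existence of solutions]\label{thm:main}
Let $d\ge1$ and $T>0$, and assume:
\begin{enumerate}
\item[{\bf(A1)}] Potential: $W\in\BMO(\td)$.
\item[{\bf(A2)}] Coupling: the map $m\mapsto U(\cdot,m)$, defined on the densities in $L^2(\td)$, is continuous from $L^2(\td)$ to $\Cc(\td)$, and $\sup_m\|U(\cdot,m)\|_{W^{1,\infty}}<\infty$.
\item[{\bf(A3)}] Data: $\rho_0$ is a density with $S(\rho_0)<\infty$, and $\phi_T$ is Lipschitz.
\end{enumerate}
Assume also one of the following conditions, where $\kappa_d>0$ depends only on $d$:
\begin{enumerate}
\item[{\bf(a)}] $\sigma=\pm1$ and $\kappa(W)<\kappa_d$. This holds for every $W\in\VMO(\td)$.
\item[{\bf(b)}] $\sigma=-1$, $W$ is even, and $W=W_++W_0$, where $W_+$ has nonnegative Fourier coefficients and $W_0\in\VMO(\td)$.
\item[{\bf(c)}] $\sigma=-1$, $W$ is even, $U$ derives from $\mathcal U$, and there are $\theta\in[0,1)$ and $C$ such that
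\begin{equation}\label{eq:coercive}
\frac12\int_\td m\,(W\star m)\,dx\ge-\theta S(m)-C\quad\text{for all smooth positive densities }m.
\end{equation}
\end{enumerate}
Then \eqref{eq:main} has a classical solution $(\phi,\rho)$ with $\nabla\phi\in L^q(0,T;L^\infty(\td))$ for all $q<\infty$. In case {\bf(c)}, $(\rho,\nabla\phi)$ minimizes $\mathcal J$ among all admissible pairs.

If $\rho_0\in L^2(\td)$, then $\rho\in L^\infty(0,T;L^2(\td))$. If in addition $\phi_T\in\Cc^2(\td)$ and $W\in H^s(\td)$ for some $s>1$, then $\phi\in\Cc^{1,2}(\td\times[0,T])$.
\end{theorem}

A condition beyond {\bf(A1)} is necessary. For the logarithm, {\bf(c)} gives the right threshold.

\begin{theorem}[Logarithmic potentials]\label{thm:log}
Let $W=\chi\log|x|+W_0$, with $\chi\in\Rr$ and $W_0\in\VMO(\td)$ even.
\begin{enumerate}
\item[(i)] If $\chi\le0$, $\sigma=-1$ and {\bf(A2)}, {\bf(A3)} hold, then \eqref{eq:main} has a classical solution.
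\item[(ii)] If $\chi<2d$, $\sigma=-1$, {\bf(A2)}, {\bf(A3)} hold and $U$ derives from $\mathcal U$, then \eqref{eq:main} has a classical solution such that $(\rho,\nabla\phi)$ minimizes $\mathcal J$ among all admissible pairs.
\item[(iii)] Let $\chi>2d$ and $W_0=U=\phi_T=0$. For every $T>0$ there is a smooth positive density $\rho_0$ such that \eqref{eq:main} has no classical solution, for either sign $\sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case {\bf(a)} contains the theorem of \cite{CPV}. It covers all Morse potentials and all power laws with $a>b>0$. It is optimal in the scale $W^{1,p}(\td)$: a classical solution exists for all potentials in this space and all data as above if and only if $p\ge d$, because $\log|x|\in W^{1,p}(\td)$ for $1\le p<d$. Case {\bf(b)} covers planar Coulomb repulsion of any strength. Inequality \eqref{eq:coercive} holds for all bounded potentials, such as square wells, and for the Keller-Segel model below the critical mass $8\pi$, which corresponds to $\chi=4$. We do not treat uniqueness, the endpoint $\chi=2d$, or power laws with $b<0$, such as the Coulomb potential for $d\ge3$.
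\end{remark}

When $W=0$, \eqref{eq:main} is a mean field game system in the sense of Lasry and Lions \cite{LL}; see \cite{GPV} for the regularity theory. For $F=0$, equation \eqref{eq:state} has been studied with very rough kernels, for example in \cite{CJM,RZZ}. The threshold $2d$ is well known in that uncontrolled setting \cite{BDP,BJW}.

Control problems with singular interactions are more recent. Fagioli, Kaufmann and Radici \cite{FKR} construct minimizers for a first order model in which $\nabla W$ may jump. Chen, Wang and Wang \cite{CWW} treat Newtonian attraction with small initial data and with controls in a bounded set of a Sobolev space. Bertucci, Lions and Souganidis \cite{BLS} study the controlled Dyson equation, that is, logarithmic repulsion on the line without diffusion. They obtain optimal controls and characterize the value function as a viscosity solution on the space of measures. These works concern minimizers and value functions of related problems. We know of no earlier result that gives classical solutions of \eqref{eq:main}, for large data and horizon, with potentials as rough as ours.

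The difficulty is that, when $W$ has no derivatives, $W\star\div(\rho\nabla\phi)$ is a second order term in $\phi$ that obeys no maximum principle. The pointwise gradient estimate of \cite{CPV}, which uses $\|\nabla^2W\|_\infty$, is lost. Moreover, BMO is critical for the parabolic scaling, so short time intervals give no smallness.

We replace the pointwise estimate by two coupled differential inequalities. One runs backward in time for $\int\rho|\nabla\phi|^2$, and the other runs forward for the Fisher information of $\rho$. They close because a bound on the entropy makes every BMO potential act as a small one. Several tools are borrowed. The link between BMO and the Fisher information is an inequality of Maz'ya and Verbitsky \cite{MV}, and we prove a bilinear form of it by the method of Coifman, Lions, Meyer and Semmes \cite{CLMS}. Testing the Hamilton-Jacobi equation against two different flows follows \cite{CPV} and Evans' adjoint method \cite{Evans}. Bounds on $\iint\rho|\nabla^2\phi|^2$ and the Hopf-Cole transformation are standard in mean field games \cite{GPV}.

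Section~\ref{sec:setup} gives the definitions and reduces the proof to four propositions. Section~\ref{sec:reg} solves a regularized system, and Section~\ref{sec:bmo} contains the convolution inequalities. The uniform estimates are proved in Sections~\ref{sec:energy} and~\ref{sec:holder}. The last two sections prove Theorems~\ref{thm:main} and~\ref{thm:log}.

\section{Set up and outline of the proof}\label{sec:setup}

We write $\|\cdot\|_q$ for the norm of $L^q(\td)$, and $\Cc^{1,2}$ for the functions that are $\Cc^1$ in time and $\Cc^2$ in space. Integrals $\int$ and $\iint$ without a domain are over $\td$ and $\td\times(0,T)$. The Fisher information of a density is $I(m)=4\int|\nabla\sqrt m|^2$, and $\|\nabla m\|_1\le\sqrt{I(m)}$.

\begin{definition}[Classical solution]\label{def:sol}
A pair $(\phi,\rho)$ is a classical solution of \eqref{eq:main} if
\begin{enumerate}
\item $\phi,\rho\in\Cc^{1,2}(\td\times(0,T))$ and the equations hold pointwise;
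\item $\phi\in\Cc(\td\times[0,T])$, $\rho\in\Cc([0,T];L^1)\cap\Cc(\td\times(0,T])$, each $\rho(t)$ is a density, and the initial and terminal conditions hold;
\item $\int_0^T\big(\|\nabla\phi(t)\|_\infty^2+I(\rho(t))\big)dt<\infty$.
\end{enumerate}
\end{definition}

\begin{definition}[Admissible pair]
A pair $(m,F)$ is admissible if $m\in\Cc([0,T];L^1)$ is a curve of densities with $m(0)=\rho_0$, the quantity $\int_0^TI(m)\,dt+\iint m|F|^2$ is finite, and $(m,F)$ solves \eqref{eq:state} in the sense of distributions.
\end{definition}

In both definitions the interaction drift lies in $L^2(0,T;L^\infty)$, by \eqref{eq:fisher} below.

Let $P_t=e^{t\Delta}$ be the heat semigroup on $\td$. It does not increase $S$, $I$, $\|\cdot\|_*$ or the $L^q$ norms. We use Duhamel's formula, the usual smoothing bounds for $P_t$, and the following estimates \cite{Krylov,LSU,Lunardi}. If $u(0)=0$, $1<q<\infty$ and $0<\alpha<1$, then
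\begin{equation}\label{eq:maxreg}
\|u_t\|_{L^q_{x,t}}+\|\nabla^2u\|_{L^q_{x,t}}\le C\|u_t-\Delta u\|_{L^q_{x,t}},\qquad
\sup_t\|u\|_{\Cc^{2+\alpha}}\le C\sup_t\|u_t-\Delta u\|_{\Cc^\alpha}.
\end{equation}
If $u(0)=0$ and $u_t-\Delta u=f+\div g$, then for $q>d+2$ the $L^q_{x,t}$ norms of $f$ and $g$ control $\|\nabla u\|_{L^q_{x,t}}$ and a H\"older norm of $u$.

We regularize the data by setting
\[
W_n=P_{1/n}W,\quad\rho_{0,n}=P_{1/n}\rho_0,\quad\phi_{T,n}=P_{1/n}\phi_T,\quad U_n(\cdot,m)=P_{1/n}\,U(\cdot,P_{1/n}m).
\]
The bounds in {\bf(A1)}--{\bf(A3)} are preserved. If $U$ derives from $\mathcal U$, then $U_n$ derives from $\mathcal U_n=\mathcal U\circ P_{1/n}$, and we denote the regularized cost by $\mathcal J_n$. The hypotheses of Theorem~\ref{thm:main} are in force in the next four propositions.

\begin{proposition}[The regularized system]\label{prop:reg}
For each $n$, the system \eqref{eq:main} with the regularized data has a solution with $\phi_n,\rho_n\in\Cc^1([0,T];\Cc^k(\td))$ for all $k$, and $\rho_n>0$. In case {\bf(c)} it can be chosen so that the control $\nabla\phi_n$ minimizes $\mathcal J_n$ among all controls in $L^2(0,T;L^\infty)$.
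\end{proposition}

We fix these solutions, with the optimal choice in case {\bf(c)}. In the estimates we drop the index $n$ from the solution and write
\[
V=W_n\star\rho,\qquad N=W_n\star\div(\rho\nabla\phi),\qquad v=\nabla\phi+\nabla V,
\]
\[
E=\int\rho|\nabla\phi|^2,\quad D=\int\rho|\nabla^2\phi|^2,\quad G=\int\rho|\nabla V|^2,\quad I=I(\rho),\quad K=K(\rho),
\]
where $K(m)=\int m|\nabla^2\log m|^2$. Outside Section~\ref{sec:reg}, constants may depend on the original data but never on $n$. Dependence on a small parameter is shown by a subscript.

\begin{proposition}[Energy estimate]\label{prop:energy}
There is $M\ge1$ such that
\[
\sup_{[0,T]}S(\rho)+\int_0^T(E+I)\,dt\le M .
\]
\end{proposition}

This is the only estimate that uses {\bf(a)}, {\bf(b)} or {\bf(c)}. The next two follow from it for any $W\in\BMO(\td)$ and either sign.

\begin{proposition}[Second order estimate]\label{prop:second}
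For $0<t\le T$, $\delta>0$ and $1\le r<2$,
\[
I(t)\le\frac Ct,\qquad E(t)\le C_\delta\,t^{-\delta},\qquad\int_0^T\|N\|_\infty^r\,dt\le C_r .
\]
\end{proposition}

\begin{proposition}[Compactness]\label{prop:holder}
The following hold uniformly in $n$.
\begin{enumerate}
\item[(i)] $\phi_n$ is bounded and equicontinuous on $\td\times[0,T]$, and $\nabla\phi_n$ is bounded in $L^q(0,T;L^\infty)$ for each $q<\infty$.
\item[(ii)] $\rho_n$ is bounded and equicontinuous on $\td\times[\tau,T]$ for each $\tau>0$, and $\|\rho_n(t)-P_t\rho_{0,n}\|_1\to0$ as $t\to0$.
\item[(iii)] $\phi_n(t)$ and $\rho_n(t)$ are bounded in $\Cc^{2+\alpha}(\td)$ for each $\alpha\in(0,1)$, locally uniformly for $t\in(0,T)$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} is then obtained by letting $n\to\infty$.

\section{Solvability of the regularized system}\label{sec:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
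Here $n$ is fixed and omitted. The data are smooth in $x$, and $\rho_0>0$.

\medskip\noindent{\bf Step 1.} \emph{The two equations taken separately.}
We have $\|\nabla W\star m\|_\infty\le C\|m\|_1$. Hence, for $F\in L^2(0,T;L^\infty)$, the standard $L^2$ energy estimate and a contraction argument give a unique solution $\rho^F\in\Cc([0,T];L^2)\cap L^2(0,T;H^1)$ of \eqref{eq:state}. It is a curve of densities, and $F\mapsto\rho^F$ is locally Lipschitz between these spaces. For $F$ in $\mathcal B_R=\{|F|\le R\text{ a.e.}\}$ the drift is bounded, so $\rho^F$ is positive and lies in a bounded set of a H\"older space on $\td\times[0,T]$.

Let $H_R(p)=\max_{|f|\le R}(f\cdot p-|f|^2/2)$. This function is Lipschitz and equals $|p|^2/2$ for $|p|\le R$. Its gradient is the projection $\Pi_R$ onto the ball of radius $R$. Given $\rho=\rho^F$, consider
\begin{equation}\label{eq:HR}
-\phi_t-\Delta\phi+H_R(\nabla\phi)+\nabla V\cdot\nabla\phi+\sigma\nabla W\star(\rho\nabla\phi)=U(x,\rho),\qquad\phi(T)=\phi_T .
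\end{equation}
The lower order terms are globally Lipschitz from $\Cc^1$ to $L^\infty$. So Duhamel's formula gives a unique solution in $\Cc([0,T];\Cc^1)$, depending continuously on $\rho\in\Cc([0,T];L^2)$. By \eqref{eq:maxreg} it is of class $\Cc^{1,2}$, and $\nabla\phi$ satisfies a H\"older bound independent of $\rho$.

The difference $\phi(x+e,t)-\phi(x,t)$ solves a linear equation with bounded drift. Its source is at most $C|e|(1+\|\nabla\phi(t)\|_\infty)$ in absolute value, where $C$ depends only on $\|\nabla^2W\|_\infty$ and $U$. The maximum principle and Gronwall's lemma give
\begin{equation}\label{eq:R0}
|\nabla\phi|\le R_0,\qquad\text{with $R_0$ independent of $R$ and $\rho$.}
\end{equation}

\medskip\noindent{\bf Step 2.} \emph{Existence.}
Take $R=R_0$. The map $F\mapsto\rho^F\mapsto\nabla\phi$ is continuous and compact from the closed ball of radius $R_0$ in $\Cc(\td\times[0,T];\Rr^d)$ to itself. By Schauder's theorem it has a fixed point, which solves \eqref{eq:main}. The functions $V$, $N$ and $U(\cdot,\rho)$ belong to $\Cc([0,T];\Cc^k)$ for every $k$. Differentiating in $x$ and iterating \eqref{eq:maxreg} gives the stated regularity, first for $\phi$ and then for $\rho$.

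\medskip\noindent{\bf Step 3.} \emph{An optimal solution in case {\bf(c)}.}
Let $R\ge R_0$. A minimizing sequence in $\mathcal B_R$ has a subsequence along which the controls converge weakly-$*$ and the densities converge uniformly. Thus the cost has a minimizer $F$ in $\mathcal B_R$. Put $\rho=\rho^F$.

For $F'\in\mathcal B_R$, the $L^2$ estimate shows that $(\rho^{F+h(F'-F)}-\rho)/h$ converges in $\Cc([0,T];L^2)$, as $h\downarrow0$, to the solution of
\[
\mu_t-\Delta\mu=\div\big(\mu(\nabla V+F)+\rho\,\nabla W\star\mu+\rho(F'-F)\big),\qquad\mu(0)=0 .
\]
As in Step 1, the linear problem
\begin{equation}\label{eq:adjoint}
-\phi_t-\Delta\phi+(\nabla V+F)\cdot\nabla\phi-\nabla W\star(\rho\nabla\phi)=\frac{|F|^2}2+U(x,\rho),\qquad\phi(T)=\phi_T,
\end{equation}
has a solution with $\phi_t,\nabla^2\phi\in L^q_{x,t}$ for all $q<\infty$. Since $\nabla W$ is odd,
\[
\int\rho\nabla\phi\cdot(\nabla W\star\mu)=-\int\mu\,\nabla W\star(\rho\nabla\phi).
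\]
This identity is the origin of the sign $\sigma=-1$. Testing the equation for $\mu$ with $\phi$, we find that the derivative of the cost in the direction $F'-F$ is
\[
\iint\rho F\cdot(F'-F)+\iint\mu\Big(\frac{|F|^2}2+U\Big)+\int\phi_T\,\mu(T)=\iint\rho\,(F-\nabla\phi)\cdot(F'-F).
\]
It is nonnegative for all $F'\in\mathcal B_R$, so $F=\Pi_R\nabla\phi$. Then \eqref{eq:adjoint} is \eqref{eq:HR} with $\sigma=-1$. By \eqref{eq:R0}, $F=\nabla\phi\in\mathcal B_{R_0}$. Hence $(\phi,\rho)$ solves \eqref{eq:main}, and it is regular as in Step 2.

In particular, the minimum over $\mathcal B_R$ is the same for all $R\ge R_0$. Bounded controls are dense in $L^2(0,T;L^\infty)$, by truncation in time, and the cost is continuous on that space. So $F$ is optimal there too.
\end{proof}

\section{Convolution inequalities in BMO}\label{sec:bmo}

The case $f=h$, $q=2$ of the first lemma is contained, on $\Rr^d$, in \cite[Theorem V]{MV}. The proof below follows \cite{CLMS}.

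\begin{lemma}\label{lem:bilinear}
Let $1<q<\infty$ and $q'=q/(q-1)$. For $Z\in\BMO(\td)$ and $f,h\in\Cc^\infty(\td)$,
\[
\|Z\star\nabla(fh)\|_\infty\le C(d,q)\|Z\|_*\big(\|\nabla f\|_q\|h\|_{q'}+\|f\|_q\|\nabla h\|_{q'}\big).
\]
\end{lemma}

\begin{proof}
Let $\eta_r$ be a standard mollifier supported in the ball of radius $r$. The duality between the Hardy space and BMO \cite{FS} states that
\begin{equation}\label{eq:FS}
\Big|\int_{\Rr^d}Zg\Big|\le C\|Z\|_*\Big\|\sup_{r>0}|\eta_r\star g|\Big\|_{L^1(\Rr^d)}
\end{equation}
for $g\in\Cc_c^\infty(\Rr^d)$ of mean zero.

Suppose first that $f,h\in\Cc_c^\infty(\Rr^d)$. Let $B=B(x,r)$, and denote averages over $B$ by a subscript. Subtracting the constant $f_Bh_B$ from $fh$ gives
\[
|\eta_r\star\nabla(fh)(x)|\le\frac Cr\big(|f-f_B|\,|h|\big)_B+\frac Cr|f_B|\,\big(|h-h_B|\big)_B .
\]
Choose $1<s_1<q$ and $1<s_2<q'$ with $1/s_1+1/s_2<1+1/d$. By the H\"older and Sobolev-Poincar\'e inequalities, the right side is at most the value at $x$ of
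\[
C\,(\mathsf M|\nabla f|^{s_1})^{1/s_1}(\mathsf M|h|^{s_2})^{1/s_2}+C\,\mathsf Mf\;\mathsf M|\nabla h|,
\]
where $\mathsf M$ is the Hardy-Littlewood maximal operator. The maximal theorem and \eqref{eq:FS} now bound $|\int_{\Rr^d}Z\nabla(fh)|$ by the right side of the lemma, with norms taken on $\Rr^d$.

For periodic $f$ and $h$, fix a nonzero $\xi\in\Cc_c^\infty(\Rr^d)$. Apply this bound to $\xi(\cdot/R)f$, $\xi(\cdot/R)h$ and $Z(x-\cdot)$, divide by $R^d$, and let $R\to\infty$.
\end{proof}

With $f=h=\sqrt m$ and $q=2$ we obtain
\begin{equation}\label{eq:fisher}
\|Z\star\nabla m\|_\infty\le c_d\|Z\|_*\sqrt{I(m)}
\end{equation}
for smooth positive densities. Applying this to $P_sm$ and letting $s\to0$ extends it to all densities with $I(m)<\infty$. We define
\[
\kappa_d=\frac1{8c_d}.
\]

We need three more facts. The John-Nirenberg inequality gives $\int\exp(c|Z-\int Z|/\|Z\|_*)\le2$ for some $c=c(d)>0$. In particular, $\BMO(\td)\subset L^q(\td)$ for all $q<\infty$. Combined with $\int gm\le S(m)+\log\int e^g$, it yields
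\begin{equation}\label{eq:JN}
\|Z\star m\|_\infty\le\|Z\|_1+C\|Z\|_*(S(m)+1).
\end{equation}
Next, since $m\log m\ge-1$,
\begin{equation}\label{eq:tail}
\int_{\{m>\lambda\}}m\le\frac{S(m)+1}{\log\lambda}\qquad\text{for }\lambda>1 .
\end{equation}
Finally, let $m$ be smooth and positive, and $\ell=\log m$. Integration by parts gives
\[
\int m|\nabla\ell|^4=-\int m\big(|\nabla\ell|^2\Delta\ell+2\nabla^2\ell\,\nabla\ell\cdot\nabla\ell\big).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:quartic}
I(m)^2\le\int m|\nabla\log m|^4\le(\sqrt d+2)^2K(m).
\end{equation}

The next lemma turns an entropy bound into smallness.

\begin{lemma}\label{lem:small}
Let $W\in\BMO(\td)$ and $M,\eps>0$. There is $C_\eps=C(d,W,M,\eps)$ with the following property. For all smooth positive densities $m,\zeta$ with $S(\zeta)\le M$, and all $z\in\Cc^\infty(\td)$,
\begin{align}
\int\zeta\,|W\star\nabla m|^2&\le\eps I(m)+C_\eps,\label{eq:small1}\\
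\|W\star\nabla(\zeta z)\|_\infty&\le\eps\Big(\|\nabla z\|_{L^2(\zeta)}+K(\zeta)^{1/4}\|z\|_{L^2(\zeta)}\Big)+C_\eps\|z\|_{L^2(\zeta)}.\label{eq:small2}
\end{align}
Both inequalities hold for every $W_n$, with the same constant.
\end{lemma}

\begin{proof}
Let $\lambda>1$, $\nu=(M+1)/\log\lambda$, and let $Z$ be smooth. By \eqref{eq:fisher} and \eqref{eq:tail} on $\{\zeta>\lambda\}$, and by Young's inequality on the complement,
\[
\int\zeta|W\star\nabla m|^2\le\nu c_d^2\|W\|_*^2I(m)+2\lambda\|W-Z\|_2^2\,I(m)+2\lambda\|\nabla Z\|_\infty^2 .
\]
Choosing first $\lambda$ and then $Z$ proves \eqref{eq:small1}.

For \eqref{eq:small2}, let $X$ be the quantity in parentheses and put $Y=|\nabla z|+|z||\nabla\log\zeta|$. H\"older's inequality and \eqref{eq:quartic} give $\|Y\|_{L^{4/3}(\zeta)}\le CX$. Fix a smooth $\beta:\Rr\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Set $\omega=\beta(\zeta/\lambda)$, so that $|\nabla\omega|\le C|\nabla\log\zeta|$ with $C$ independent of $\lambda$. Decompose
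\[
\zeta z=fh+g,\qquad f=\omega\zeta^{1/4},\quad h=\omega\zeta^{3/4}z,\quad g=(1-\omega^2)\zeta z .
\]
By \eqref{eq:tail}, \eqref{eq:quartic} and H\"older's inequality,
\[
\|f\|_4\le\nu^{1/4},\quad\|\nabla f\|_4\le CK(\zeta)^{1/4},\quad\|h\|_{4/3}\le\nu^{1/4}\|z\|_{L^2(\zeta)},\quad\|\nabla h\|_{4/3}\le CX .
\]
Lemma~\ref{lem:bilinear} with $q=4$ therefore gives
\[
\|W\star\nabla(fh)\|_\infty\le C\nu^{1/4}\|W\|_*X .
\]
Next, $|\nabla g|\le C\zeta Y\mathbf 1_{\{\zeta\le2\lambda\}}$, so $\|\nabla g\|_{4/3}\le C\lambda^{1/4}X$. Also $\|g\|_1\le\|z\|_{L^2(\zeta)}$. Hence
\[
\|W\star\nabla g\|_\infty\le C\lambda^{1/4}\|W-Z\|_4\,X+\|\nabla Z\|_\infty\|z\|_{L^2(\zeta)} .
\]
Again we choose first $\lambda$ and then $Z$.

The assertion about $W_n$ holds because $P_{1/n}$ commutes with convolution and increases neither $I$ nor the supremum norm.
\end{proof}

\section{Energy and second order estimates}\label{sec:energy}

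Let $\mathcal L=-\partial_t-\Delta+v\cdot\nabla$. The Fokker-Planck equation says that, for regular $g$,
\begin{equation}\label{eq:dual}
-\frac d{dt}\int\rho g=\int\rho\,\mathcal Lg .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
A bar denotes the integral over $(0,T)$.

\medskip\noindent{\bf Step 1.} \emph{Two general inequalities.}
We have $\frac d{dt}S(\rho)=-I-\int\nabla\rho\cdot v\le-\frac12I+E+G$. Thus
\begin{equation}\label{eq:entropy}
\max\Big\{2\sup_{[0,T]}S(\rho),\ \bar I\Big\}\le C+2\bar E+2\bar G .
\end{equation}
Since $\mathcal L\phi=\frac12|\nabla\phi|^2-\sigma N+U_n$, identity \eqref{eq:dual} gives
\[
\frac12\bar E-\sigma\iint\rho N\le\int\rho_{0,n}\phi(0)+C .
\]
To bound the right side, test the Hamilton-Jacobi equation with $\zeta(t)=P_t\rho_{0,n}$. Using $\frac12|\nabla\phi|^2+\nabla V\cdot\nabla\phi\ge-\frac12|\nabla V|^2$, we get
\[
\int\rho_{0,n}\phi(0)\le C+\frac12\iint\zeta|\nabla V|^2+\Big|\iint\zeta N\Big| .
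\]
Both $S(\zeta(t))$ and $\int_0^TI(\zeta)\,dt$ are at most $S(\rho_0)$. So \eqref{eq:small1} bounds the first integral on the right by $\eps\bar I+C_\eps$. With $\check W_n(x)=W_n(-x)$, every smooth $m$ satisfies
\begin{equation}\label{eq:mN}
\int mN=-\int\rho\nabla\phi\cdot(\check W_n\star\nabla m).
\end{equation}
By \eqref{eq:fisher}, $|\iint\zeta N|\le C\int_0^T\sqrt{E\,I(\zeta)}\,dt\le C\bar E^{1/2}$. We conclude that, for every $\eps>0$,
\begin{equation}\label{eq:action}
\frac12\bar E-\sigma\iint\rho N\le\eps(\bar E+\bar I)+C_\eps .
\end{equation}

\medskip\noindent{\bf Step 2.} \emph{Case {\bf(a)}.}
Choose a smooth $Z$ with $c_d\|W-Z\|_*\le1/8$. By \eqref{eq:fisher}, both $|\nabla V|$ and $|\check W_n\star\nabla\rho|$ are at most $\frac18\sqrt I+C$. Then $G\le\frac1{32}I+C$, and \eqref{eq:entropy} gives $\bar I\le3\bar E+C$. By \eqref{eq:mN},
\[
\Big|\iint\rho N\Big|\le\frac1{16}(\bar E+\bar I)+C\bar E^{1/2}\le\frac14\bar E+C\bar E^{1/2}+C .
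\]
Now \eqref{eq:action} with $\eps=1/32$ bounds $\bar E$. The bounds on $\bar I$, $\bar G$ and $S(\rho)$ follow.

\medskip\noindent{\bf Step 3.} \emph{Case {\bf(b)}.}
Since $W$ is even, \eqref{eq:mN} and the Fokker-Planck equation give
\begin{equation}\label{eq:rhoN}
\int\rho N=-\int\rho\nabla\phi\cdot\nabla V=\frac12\frac d{dt}\int\rho V+\int\nabla\rho\cdot\nabla V+G .
\end{equation}
The kernel $P_{1/n}W_+$ has nonnegative Fourier coefficients, so its contributions to $\int\rho V$ and $\int\nabla\rho\cdot\nabla V$ are nonnegative. Write $W_0$ as a smooth function plus one of small BMO seminorm. Then \eqref{eq:fisher} and \eqref{eq:JN} give
\[
\int\nabla\rho\cdot\nabla V\ge-\eps I-C_\eps,\qquad\int\rho V\ge-\eps S(\rho)-C_\eps .
\]
Also $\int\rho V\le C$ at $t=0$, by \eqref{eq:JN}. Inserting \eqref{eq:rhoN} in \eqref{eq:action} with $\sigma=-1$, we obtain
\[
\frac12\bar E+\bar G\le2\eps\big(\bar E+\bar I+S(\rho(T))\big)+C_\eps .
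\]
For small $\eps$, this inequality and \eqref{eq:entropy} prove the claim.

\medskip\noindent{\bf Step 4.} \emph{Case {\bf(c)}.}
The control $\nabla\phi$ costs no more than the control $0$. Since $\mathcal U$ and $\phi_T$ are bounded, $\bar E\le C$. With $w=\nabla(\log\rho+V)$,
\[
\frac d{dt}\Big(S(\rho)+\frac12\int\rho V\Big)=-\int\rho\,w\cdot(w+\nabla\phi)\le\frac14E .
\]
The quantity in parentheses is bounded at $t=0$, by \eqref{eq:JN}. It is at least $(1-\theta)S(\rho)-C$, by \eqref{eq:coercive} applied to $P_{1/(2n)}\rho$. So $S(\rho)$ is bounded on $[0,T]$. Now \eqref{eq:small1} with $\zeta=m=\rho$ gives $G\le\frac14I+C$, and \eqref{eq:entropy} bounds $\bar I$.
\end{proof}

We turn to the central estimate.

\begin{proof}[Proof of Proposition~\ref{prop:second}]
By Proposition~\ref{prop:energy}, Lemma~\ref{lem:small} applies to $\zeta=\rho(t)$, uniformly in $t$.

\medskip\noindent{\bf Step 1.} \emph{The nonlocal terms.}
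Put $X=\sqrt D+K^{1/4}\sqrt E$. We use \eqref{eq:small2} with $z=\partial_j\log\rho$ and with $z=\partial_j\phi$, together with the bound $\sqrt I\le CK^{1/4}$ from \eqref{eq:quartic}. For every $\eps>0$ this gives
\begin{equation}\label{eq:VN}
\|\nabla^2V\|_\infty\le\eps\sqrt K+C_\eps,\qquad\|N\|_\infty\le\eps X+C_\eps\sqrt E .
\end{equation}
Moreover,
\begin{equation}\label{eq:divL1}
\|\div(\rho\nabla\phi)\|_1\le\sqrt{dD}+\sqrt{IE}\le CX .
\end{equation}

\medskip\noindent{\bf Step 2.} \emph{The backward inequality.}
The field $p=\nabla\phi$ satisfies $\mathcal Lp=\nabla U_n-\nabla^2V\,p-\sigma\nabla N$. Also $\mathcal L(|p|^2/2)=p\cdot\mathcal Lp-|\nabla^2\phi|^2$. By \eqref{eq:dual},
\[
-\frac12E'+D=\int\rho\,p\cdot\nabla U_n-\int\rho\,\nabla^2V\,p\cdot p+\sigma\int N\div(\rho p).
\]
By \eqref{eq:VN}, \eqref{eq:divL1} and Young's inequality, the right side is at most $C\eps X^2+C_\eps(1+E)$. Since $X^2\le2D+2\sqrt KE$, after renaming $\eps$ we obtain
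\begin{equation}\label{eq:back}
-E'+D\le\eps\sqrt K\,E+C_\eps(1+E)\qquad\text{for every }\eps>0 .
\end{equation}

\medskip\noindent{\bf Step 3.} \emph{The forward inequality.}
Let $\ell=\log\rho$. We have
\[
I'=-\int(2\Delta\ell+|\nabla\ell|^2)\rho_t,\qquad\rho\nabla(2\Delta\ell+|\nabla\ell|^2)=2\div(\rho\nabla^2\ell),
\]
and $\rho_t=\div(\rho\nabla(\ell+\phi+V))$. Two integrations by parts give
\[
I'=-2\int\rho\,\nabla^2\ell:\nabla^2(\ell+\phi+V)\le-2K+2\sqrt K\big(\sqrt D+\|\nabla^2V\|_\infty\big).
\]
Using \eqref{eq:VN} with $\eps=1/8$, we find
\begin{equation}\label{eq:forward}
I'+K\le2D+C .
\end{equation}

\medskip\noindent{\bf Step 4.} \emph{Closing the estimates.}
The Fisher information of $\rho_0$ may be infinite, so we use the weight $t$. Let
\[
A=\sup_{[0,T]}tE(t)+\int_0^TtD\,dt,
\]
which is finite for each $n$. Multiply \eqref{eq:forward} by $t$ and integrate. Since $\int_0^TI\,dt\le M$,
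\begin{equation}\label{eq:tI}
tI(t)+\int_0^tsK\,ds\le2A+C\qquad\text{for }0\le t\le T .
\end{equation}
Next multiply \eqref{eq:back} by the time variable and integrate over $(t,T)$. We have $E(T)\le\|\nabla\phi_T\|_\infty^2$, $\int_0^TE\,ds\le M$ and $\int_0^TsE^2ds\le AM$. Therefore
\[
tE(t)+\int_t^TsD\,ds\le C_\eps+\eps\Big(\int_0^TsK\,ds\Big)^{1/2}\Big(\int_0^TsE^2ds\Big)^{1/2}\le C_\eps+\eps\sqrt M\,(2A+C).
\]
Hence $A\le2C_\eps+2\eps\sqrt M(2A+C)$. The choice $\eps=1/(8\sqrt M)$ gives $A\le C$. By \eqref{eq:tI} and the Cauchy-Schwarz inequality,
\[
I(t)\le\frac Ct,\qquad\int_t^T\sqrt K\,ds\le C\sqrt{\log(T/t)} .
\]

\medskip\noindent{\bf Step 5.} \emph{Behavior near $t=0$.}
Gronwall's lemma in \eqref{eq:back}, with $\eps=1$, now gives
\[
E(t)\le C\exp\big(C\sqrt{\log(T/t)}\big)\le C_\delta t^{-\delta}\qquad\text{for every }\delta>0 .
\]
Thus $\int_t^T\sqrt KE\,ds\le C_\delta t^{-\delta}$ for every $\delta>0$. Integrating \eqref{eq:back} gives the same bound for $\int_t^TD\,ds$, and then \eqref{eq:VN} gives it for $\int_t^T\|N\|_\infty^2ds$. By H\"older's inequality,
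\[
\int_t^{2t}\|N\|_\infty^r\,ds\le C_\delta\,t^{1-r/2-\delta r/2}\qquad\text{for }0<t\le T/2 .
\]
For $r<2$ and small $\delta$ the exponent is positive. Summing over $t=2^{-k}T$, $k\ge1$, finishes the proof.
\end{proof}

\section{Lipschitz bounds and H\"older regularity}\label{sec:holder}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Let $w(t)=\|\nabla V(t)\|_\infty$. By \eqref{eq:fisher} and Propositions~\ref{prop:energy} and~\ref{prop:second},
\begin{equation}\label{eq:w}
\|w\|_{L^2(0,T)}\le C,\qquad w(t)\le Ct^{-1/2}.
\end{equation}

\medskip\noindent{\bf Step 1.} \emph{Proof of (i).}
Since $\int_0^T\|N\|_\infty dt\le C$, the maximum principle gives $|\phi|\le C$. The function $\psi=e^{-\phi/2}$ is thus bounded above and away from zero. It solves
\[
-\psi_t-\Delta\psi=-\nabla V\cdot\nabla\psi+\tfrac12(\sigma N-U_n)\psi .
\]
By Duhamel's formula, $y(t)=\|\nabla\psi(t)\|_\infty$ satisfies
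\[
y(t)\le C+C\int_t^T(s-t)^{-1/2}\big(w(s)y(s)+\|N(s)\|_\infty\big)ds .
\]
Let $2<q<\infty$ and $1/r=1/2+1/q$, so that $1<r<2$. Convolution with $|t|^{-1/2}$ maps $L^r(\Rr)$ to $L^q(\Rr)$, by the Hardy-Littlewood-Sobolev inequality. Hence, for all $\tau\in[0,T)$,
\[
\|y\|_{L^q(\tau,T)}\le C_q+C_q\|wy\|_{L^r(\tau,T)} .
\]
By \eqref{eq:w} there is a partition $T=t_0>t_1>\dots>t_k=0$, with $k$ bounded independently of $n$, such that $C_q\|w\|_{L^2(t_{i+1},t_i)}\le1/2$. H\"older's inequality gives
\[
\tfrac12\|y\|_{L^q(t_{i+1},T)}\le C_q+C_q\|w\|_{L^2(0,T)}\|y\|_{L^q(t_i,T)} .
\]
By induction, $\nabla\phi$ is bounded in $L^q(0,T;L^\infty)$.

The equation now shows that $\phi_t+\Delta\phi$ is bounded in $L^{3/2}(0,T;L^\infty)$. The terminal data are uniformly Lipschitz, so Duhamel's formula gives a uniform H\"older bound for $\phi$ on $\td\times[0,T]$.

\medskip\noindent{\bf Step 2.} \emph{Proof of (ii).}
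For $0\le\tau<t\le T$,
\begin{equation}\label{eq:duhamel}
\rho(t)=P_{t-\tau}\rho(\tau)+\int_\tau^t\div P_{t-s}(\rho v)(s)\,ds .
\end{equation}
By \eqref{eq:small1} and Proposition~\ref{prop:second},
\[
\|\rho v\|_1\le\sqrt E+\sqrt G\le\eps t^{-1/2}+C_\eps t^{-1/4}\qquad\text{for every }\eps>0 .
\]
Taking $\tau=0$, we get $\|\rho(t)-P_t\rho_{0,n}\|_1\le C\eps+C_\eps t^{1/4}$. This is the second claim in (ii).

Let $\tau>0$. By Step 1 and \eqref{eq:w}, $v$ is bounded in $L^q(\tau,T;L^\infty)$ for all $q<\infty$. If $1/r_1-1/r_2=1/(2d)$, then \eqref{eq:duhamel} gives
\[
\|\rho(t)\|_{r_2}\le C(t-\tau)^{-1/4}\|\rho(\tau)\|_{r_1}+C\int_\tau^t(t-s)^{-3/4}\|v(s)\|_\infty\|\rho(s)\|_{r_1}\,ds .
\]
We start from $r_1=1$ and iterate $2d$ times, increasing $\tau$ slightly at each step. This bounds $\rho$ on $\td\times[\tau,T]$ for every $\tau>0$. Thus $\rho v$ is bounded in $L^q(\td\times(\tau,T))$ for all $q<\infty$. After a cutoff in time, the estimate stated below \eqref{eq:maxreg} bounds $\nabla\rho$ in $L^q$, and $\rho$ in a H\"older space, on each such cylinder.

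\medskip\noindent{\bf Step 3.} \emph{Proof of (iii).}
Write the system as
\begin{align*}
-\phi_t-\Delta\phi&=U_n-\tfrac12|\nabla\phi|^2-\nabla V\cdot\nabla\phi-\sigma W_n\star\div(\rho\nabla\phi),\\
\rho_t-\Delta\rho&=v\cdot\nabla\rho+\rho\Delta\phi+\rho\,W_n\star\div(\nabla\rho).
\end{align*}
The last term of each equation has second order, but it can be absorbed. Indeed, approximating $W$ in $L^1$ by a smooth function gives, for $\mathcal X=L^q(\td)$ or $\mathcal X=\Cc^\alpha(\td)$ and every $\delta>0$,
\begin{equation}\label{eq:absorb}
\|W_n\star\div g\|_{\mathcal X}\le\delta\|\div g\|_{\mathcal X}+C_\delta\|g\|_1 .
\end{equation}

Fix $\xi\in\Cc_c^\infty(0,T)$. On its support, $\|\rho\nabla\phi\|_1\le\sqrt E$ and $\|\nabla\rho\|_1\le\sqrt I$ are bounded. Steps 1 and 2 and \eqref{eq:absorb} give
\[
\|(\partial_t+\Delta)(\xi\phi)\|_{L^q_{x,t}}\le C\delta\|\xi\Delta\phi\|_{L^q_{x,t}}+C_\delta .
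\]
For small $\delta$, estimate \eqref{eq:maxreg} with time reversed bounds $(\xi\phi)_t$ and $\xi\nabla^2\phi$ in $L^q_{x,t}$. The second equation then gives
\[
\|(\partial_t-\Delta)(\xi\rho)\|_{L^q_{x,t}}\le C\delta\|\xi\Delta\rho\|_{L^q_{x,t}}+C_\delta,
\]
and the same bounds follow for $\xi\rho$.

Since $q$ and $\xi$ are arbitrary, the parabolic Sobolev embedding bounds $\nabla\phi(t)$ and $\nabla\rho(t)$ in $\Cc^\alpha(\td)$, locally uniformly in $(0,T)$. The same holds for $\nabla V=W_n\star\nabla\rho$. We repeat the argument with $\mathcal X=\Cc^\alpha(\td)$ and the second estimate in \eqref{eq:maxreg}. It gives
\[
\sup_t\|\xi u\|_{\Cc^{2+\alpha}}\le C\delta\sup_t\|\xi u\|_{\Cc^{2+\alpha}}+C_\delta,
\]
first for $u=\phi$ and then for $u=\rho$. Taking $\delta$ small proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
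We restore the index $n$.

\medskip\noindent{\bf Step 1.} \emph{Passage to the limit.}
We apply Proposition~\ref{prop:holder}, the Arzel\`a-Ascoli theorem and interpolation. Along a subsequence, $\phi_n\to\phi$ uniformly on $\td\times[0,T]$, and $\rho_n\to\rho$ locally uniformly on $\td\times(0,T]$. The first and second space derivatives converge locally uniformly on $\td\times(0,T)$. So do the nonlocal terms, because $W_n\to W$ in $L^1$.

If $t_n\to t>0$, then $P_{1/n}\rho_n(t_n)\to\rho(t)$ in $L^2$. Hence $U_n(\cdot,\rho_n)\to U(\cdot,\rho)$ locally uniformly, by {\bf(A2)}. The equations show that the time derivatives converge locally uniformly too. Thus $\phi,\rho\in\Cc^{1,2}(\td\times(0,T))$, and they solve \eqref{eq:main}.

We have $\phi(T)=\phi_T$ by uniform convergence, and $\rho(t)\to\rho_0$ in $L^1$ as $t\to0$ by Proposition~\ref{prop:holder}(ii). Fatou's lemma gives $\int_0^TI(\rho)\,dt\le M$ and $\nabla\phi\in L^q(0,T;L^\infty)$ for all $q<\infty$. So $(\phi,\rho)$ is a classical solution.

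\medskip\noindent{\bf Step 2.} \emph{Additional regularity.}
We have $\frac d{dt}\|\rho_n\|_2^2\le\frac12\|v_n\|_\infty^2\|\rho_n\|_2^2$, and $v_n$ is bounded in $L^2(0,T;L^\infty)$. Hence $\rho_0\in L^2$ implies $\rho\in L^\infty(0,T;L^2)$.

Suppose also that $\phi_T\in\Cc^2$ and $W\in H^{1+\alpha}$, with $0<\alpha<1$. Then $\|\nabla W\star g\|_{\Cc^\alpha}\le C\|g\|_2$, so
\[
\|\nabla W\star\rho\|_{\Cc^\alpha}\le C,\qquad\|\nabla W\star(\rho\nabla\phi)\|_{\Cc^\alpha}\le C\|\nabla\phi\|_\infty .
\]
It follows that $\phi_t+\Delta\phi\in L^q(0,T;L^\infty)$ for all $q<\infty$. Duhamel's formula gives $\nabla\phi\in L^\infty(0,T;\Cc^\alpha)$, and therefore $\phi_t+\Delta\phi\in L^\infty(0,T;\Cc^\alpha)$. By \eqref{eq:maxreg}, $\phi(t)-P_{T-t}\phi_T$ is bounded in $\Cc^{2+\alpha}$. Interpolation yields $\phi\in\Cc([0,T];\Cc^2)$.

The drift is now bounded, so \eqref{eq:duhamel} shows that $\rho\in\Cc([0,T];L^2)$. By the equation, $\phi_t$ is continuous on $\td\times[0,T]$.

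\medskip\noindent{\bf Step 3.} \emph{Optimality in case {\bf(c)}.}
The pair $(\rho,\nabla\phi)$ is admissible. By Step 1 and Fatou's lemma,
\begin{equation}\label{eq:liminf}
\mathcal J(\rho,\nabla\phi)\le\liminf_n\mathcal J_n(\rho_n,\nabla\phi_n).
\end{equation}
Let $(m,F)$ be any admissible pair. Put $Y=W\star\nabla m$ and $j=m(Y+F)$. By \eqref{eq:fisher}, $Y\in L^2(0,T;L^\infty)$ and $j\in L^2(0,T;L^1)$. Define
\[
m_n=P_{1/n}m,\qquad j_n=P_{1/n}j,\qquad Y_n=\nabla W_n\star m_n=P_{2/n}Y,\qquad F_n=\frac{j_n}{m_n}-Y_n .
\]
The heat kernel at time $1/n$ is bounded above and away from zero, so $F_n\in L^2(0,T;L^\infty)$. Moreover, $m_n$ solves the regularized state equation with control $F_n$. By Proposition~\ref{prop:reg},
\begin{equation}\label{eq:compare}
\mathcal J_n(\rho_n,\nabla\phi_n)\le\mathcal J_n(m_n,F_n).
\end{equation}
Jensen's inequality gives $\int|j_n|^2/m_n\le\int m|Y+F|^2$. Hence
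\[
\iint m_n|F_n|^2\le\iint m|Y+F|^2-2\iint j_n\cdot Y_n+\iint m_n|Y_n|^2 .
\]
For almost every $t$, we have $j_n\to j$ and $m_n\to m$ in $L^1$, while $Y_n\to Y$ almost everywhere with $|Y_n|\le\|Y\|_\infty$. The last two space integrals are dominated by $\|j\|_1\|Y\|_\infty$ and $\|Y\|_\infty^2$, which are integrable in time. So the right side tends to $\iint m|F|^2$.

The other terms of the cost converge as well, and thus $\limsup_n\mathcal J_n(m_n,F_n)\le\mathcal J(m,F)$. With \eqref{eq:liminf} and \eqref{eq:compare}, this proves $\mathcal J(\rho,\nabla\phi)\le\mathcal J(m,F)$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Recall that $\log|x|\in\BMO(\td)$.

\medskip\noindent{\bf Step 1.} \emph{Proof of (i).}
The function
\[
L(x)=\sum_{k\in\mathbb Z^d}\int_0^1\exp\Big(-\frac{|x-k|_{\Rr^d}^2}{4s}\Big)\frac{ds}{2s}
\]
is a positive superposition of periodic heat kernels, so its Fourier coefficients are nonnegative. The expression $\int_0^1e^{-r^2/(4s)}\frac{ds}{2s}+\log r$ extends continuously to $r=0$. Hence $L+\log|x|$ is continuous on $\td$. For $\chi\le0$, condition {\bf(b)} holds with $W_+=-\chi L$.

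\medskip\noindent{\bf Step 2.} \emph{Proof of (ii).}
The logarithmic Hardy-Littlewood-Sobolev inequality \cite{CL} states that
\[
\int_{\Rr^d}f\log f+d\int_{\Rr^d}\!\int_{\Rr^d}\log|x-y|_{\Rr^d}\,f(x)f(y)\,dx\,dy\ge-C(d)
\]
for bounded, compactly supported probability densities $f$. We apply it to the restriction of a periodic density $m$ to the cube $c+[0,1)^d$, and average over $c\in[0,1)^d$.

Given $x,y\in\td$, the Euclidean distance between their representatives in the cube is at most $\sqrt d$. It equals $|x-y|$ unless $c$ lies in a set of measure at most $\sqrt d\,|x-y|$. The average of its logarithm is therefore at most $\log|x-y|+C$. This gives
\[
S(m)+d\int m\,(\log|\cdot|\star m)\ge-C .
\]
So $\chi\log|x|$ satisfies \eqref{eq:coercive} with $\theta=\chi/(2d)$ when $0\le\chi<2d$. When $\chi<0$ it is bounded below, and we may take $\theta=0$. By \eqref{eq:JN}, adding $W_0\in\VMO(\td)$ increases $\theta$ by an arbitrarily small amount. Thus {\bf(c)} holds.

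\medskip\noindent{\bf Step 3.} \emph{Proof of (iii): the control vanishes.}
Let $(\phi,\rho)$ be a classical solution, and put $V=W\star\rho$. Convolution with $\nabla W$ is bounded on $L^2(\td)$. For $d\ge2$ this holds because $\nabla W\in L^1$. For $d=1$ it follows from
\[
k\widehat W(k)=-\frac\chi\pi\int_0^{1/2}\frac{\sin2\pi kx}x\,dx,
\]
which is bounded in $k$. Testing the Hamilton-Jacobi equation with $\phi$ and using Young's inequality, we get
\[
-\frac d{dt}\|\phi\|_2^2\le C\big(\|\nabla\phi\|_\infty^2+\|\nabla V\|_\infty^2+\|\rho\|_\infty^2\big)\|\phi\|_2^2 .
\]
By Definition~\ref{def:sol} and \eqref{eq:fisher}, the coefficient is integrable on $(\tau,T)$ for every $\tau>0$. Since $\phi(T)=0$, Gronwall's lemma gives $\phi\equiv0$.

\medskip\noindent{\bf Step 4.} \emph{Proof of (iii): collapse.}
We use a periodic version of the classical second moment argument for the Keller-Segel model; see \cite{BDP}. Let $g(x)=\pi^{-2}\sum_i\sin^2(\pi x_i)$. Then
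\[
\Delta g\le2d,\qquad\nabla^2g(x)\ge(2-C|x|^2)\,\mathrm{Id},\qquad|x|^2\le Cg(x).
\]
Put $\Gamma=g\star\rho$ and $Q(t)=\int\rho\,\Gamma\ge0$. The function $Q$ is continuous on $[0,T]$. By Step 3,
\[
Q'=2\int\rho\,\Delta\Gamma-2\int\rho\,\nabla V\cdot\nabla\Gamma\qquad\text{in }(0,T).
\]
Let $e$ be the representative of $x-y$ in $[-\frac12,\frac12)^d$. Since $\nabla W$ is odd (and a principal value if $d=1$),
\[
2\int\rho\,\nabla V\cdot\nabla\Gamma=\chi\int_\td\!\int_\td\frac{e\cdot(\nabla\Gamma(x)-\nabla\Gamma(y))}{|e|^2}\,\rho(x)\rho(y)\,dx\,dy .
\]
The quotient in this integral equals
\[
\int_0^1\!\!\int_\td\frac{\nabla^2g(y+se-z)\,e\cdot e}{|e|^2}\,\rho(z)\,dz\,ds\ \ge\ 2-C|x-y|^2-C\int_\td|y-z|^2\rho(z)\,dz .
\]
With $\gamma=\chi-2d>0$, we conclude that
\[
Q'\le-2\gamma+C_0\chi Q,\qquad C_0=C_0(d).
\]
Choose a smooth positive density $\rho_0$ so concentrated that $Q(0)<\min\{\gamma/(C_0\chi),\,\gamma T\}$. Then $Q$ decreases and $Q'\le-\gamma$ throughout $(0,T)$. Hence $Q(T)<0$, a contradiction.
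\end{proof}

\end{document}
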